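# Archimedes Draws Lots: On the Cost of One Random Point from the Floating Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** The floating body of a distribution on $\mathbb R^d$ is the set of its points of large Tukey depth. Under mild assumptions, $O(d)$ samples determine the entire body to constant Hausdorff accuracy. Ben-Eliezer, Mikulincer and Zadik showed how to release one nearly uniform point of it privately, from a much larger polynomial number of samples. We ask whether one random point really costs more than the whole body, and whether privacy is the reason. We find that it costs $d^3$ samples even without privacy. For inverse-polynomial error $\alpha$ in total variation, the sample complexity under $\varepsilon$-differential privacy is $\Theta(d^3/\alpha^2+d/(\varepsilon\alpha))$. We also determine it, up to constants, in the Wasserstein distance.

The main tool is a construction that writes the depth of a single point, under an arbitrary distribution, into the shape of a floating body. It also shows that the Steiner point and the centroid cost $\Theta(d^2/\alpha^2)$ and $\Theta(d^3/\alpha^2)$ samples, and that all three tasks are NP-hard. For log-concave distributions, $\tilde O(d^{5/2})$ samples suffice for a random point.

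## 1. Introduction

Fix $q\in(1/2,1)$ and put $p=1-q$. For a distribution $\mathcal D$ on $\mathbb R^d$, let $Q_{\mathcal D}(\theta)$ be the lower $q$-quantile of its marginal in direction $\theta$. The *floating body* of $\mathcal D$ is
$$F(\mathcal D)=\{x:\langle x,\theta\rangle\le Q_{\mathcal D}(\theta)\text{ for all }\theta\in\mathbb S^{d-1}\}.$$
Ben-Eliezer, Mikulincer and Zadik [BMZ22] proposed a uniform point of $F(\mathcal D)$ as a synthetic "typical record", and gave a private algorithm that produces one from an i.i.d. sample $X=(X_1,\dots,X_n)$.

**Definition 1.** An algorithm $\mathcal A$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one input point multiplies the probability of any output event by at most $e^\varepsilon$.

Without privacy, the whole body can be estimated within Hausdorff distance $\alpha$ from $O(d/\alpha^2)$ samples [Bru19, AR20]. One might expect a single point of it to be no harder, and attribute the much larger bound of [BMZ22] to privacy and to the analysis. We show that a factor $d^2$ in the gap is due to neither.

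### 1.1. Our Contributions

**The assumptions.** We work with the class of [BMZ22].

**Definition 2.** A distribution $\mathcal D$ is *admissible*, with parameters $R,\rho,r,L>0$, if:

1. $|Q_{\mathcal D}(\theta)|\le R$ for all $\theta$;
2. $F(\mathcal D)$ contains a ball $B(o,\rho)$, whose center is unknown;
3. each marginal has a density, which is at least $L$ within distance $r$ of its $q$-quantile.

[BMZ22] also require polynomially bounded samples with high probability. Our algorithms do not need this, and our hard instances satisfy it.

Throughout, $0<\varepsilon\le1$, and constants depend only on $q,R,\rho,r,L$. Lower bounds assume that $R$ is large and $\rho,r,L$ are small, in terms of $q$ alone. The sample lower bounds hold for $d\ge d_0$ and $d^{-A}\le\alpha\le\alpha_0$, where $A$ is any fixed exponent, on which their constants may also depend. Upper bounds hold for all $d$ and all $\alpha\in(0,1)$.

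**The cost of one point.** Write $U_K$ for the uniform law on $K$. A sampler has error $\alpha$ if, for every admissible $\mathcal D$, the law of its output is within $\alpha$ of $U_{F(\mathcal D)}$. This law includes the randomness of the sample.

**Theorem 3.** *The number of samples needed by an $\varepsilon$-DP sampler with error $\alpha$ is*
$$\Theta\Big(\frac{d^3}{\alpha^2}+\frac{d}{\varepsilon\alpha}\Big)\ \text{ in total variation},\qquad 
\Theta\Big(\frac{d^3}{\alpha^2}+\frac d\varepsilon+\frac{d^{1/3}}{\varepsilon\alpha^{2/3}}\Big)\ \text{ in }W_2 .$$
*The lower bound $\Omega(d^3/\alpha^2)$ holds without privacy, and also in $W_1$.*

Thus privacy costs only a constant factor whenever $\varepsilon\ge\alpha/d^2$. For comparison, [BMZ22, Corollary 16] achieves $\frac1dW_2^2\le\alpha$ with $\tilde O(d^2/\alpha^{14}+d^4/(\varepsilon^2\alpha^8))$ samples, assuming that the body contains a ball around its Steiner point. In that normalization our sampler uses $O(d^2/\alpha+(d+\alpha^{-1/3})/\varepsilon)$ samples, without that assumption.

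**The Steiner point and the centroid.** Let $\operatorname{cen}(K)$ be the mean of $U_K$. Let $S(K)=\mathbb E[Gh_K(G)]$ be the Steiner point, where $G$ is a standard Gaussian and $h_K$ is the support function.

**Theorem 4.** *Without privacy, estimating $S(F(\mathcal D))$ within Euclidean distance $\alpha$, with probability $0.9$, takes $\Theta(d^2/\alpha^2)$ samples. For $\operatorname{cen}(F(\mathcal D))$ it takes $\Theta(d^3/\alpha^2)$.*

So the term $d^2/\alpha^2$ in [BMZ22, Corollary 14] is optimal. In particular, it cannot be replaced by the $d/\alpha^2$ in the informal version of that result.

**Running time.** [BMZ22] ask whether their estimators can be implemented in polynomial time. For the Steiner point and for sampling, the answer is negative even without privacy.

**Theorem 5.** *Let $q$ be rational. There is a constant $\alpha>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of the tasks in Theorems 3 and 4 can be solved with error $\alpha$ in time $\mathrm{poly}(d)$.*

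**Log-concave distributions.** The cubic rate is a consequence of assuming so little.

**Theorem 6.** *For admissible distributions that are isotropic and log-concave, there is an $\varepsilon$-DP sampler with total variation error $\alpha$ that uses $\tilde O(d^{5/2}/\alpha^2)+O(d/(\varepsilon\alpha))$ samples.*

### 1.2. Further Comparison with Earlier Work

Private sampling was introduced in [RSSS21] and studied for Gaussians in [GHKM23, IKM25]. There the target is $\mathcal D$ itself, so one sample suffices without privacy. Our target depends nonlinearly on $\mathcal D$, and the non-private cost usually dominates.

The exponential mechanism [MT07] with Tukey depth is a standard way to find *some* deep point [KSS20, LKKO21, RJC22]. We use variants of it in Section 7 and Appendix A. Gao and Sheffet [GS20] privately approximate depth regions in low dimension. These works do not address uniformity on the population body. Computing depth in a finite set has long been known to be NP-hard [JP78], but finite sets are not admissible.

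### 1.3. General Approach

The non-private lower bounds have two steps.

1. We turn any distribution $\pi$ into an admissible one whose floating body has a pencil-shaped factor. The shape of the pencil records the depth of the origin under $\pi$.
2. We choose $\pi$ so that this depth is hard to find. Statistically, we use the hidden-direction distributions of Diakonikolas, Kane and Stewart [DKS17] and Ingster's second moment method. Computationally, we use [FGRW12].

Like [BMZ22], we build our sampler by Lipschitz extension. They extend an algorithm. We extend the gauge of the body by McShane's formula, a device used for privacy in [BBDS13, KNRS13]. We then sample from a function of that gauge, as in the $K$-norm mechanism [HT10].

### 1.4. Future Directions

We do not know whether the exponent $5/2$ in Theorem 6 is optimal. Our lower bounds also leave open the case of superpolynomially small $\alpha$.

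## 2. Why $d^3$?

A sample of size $n$ locates the boundary of the body to within $\sqrt{d/n}$. Most of the volume lies within $O(1/d)$ of the boundary. Equating the two suggests $n\approx d^3$.

There are two reasons to doubt this calculation. First, a sampler is judged on average over its input, so errors of opposite signs can cancel. Second, $\sqrt{d/n}$ is the error in the worst direction, while a fixed quantile has error $1/\sqrt n$. Theorem 6 shows that the second objection has real force. A lower bound must therefore make a constant fraction of the boundary move inward together, in response to a single hidden direction.

## 3. Preliminaries

We identify $X$ with its empirical measure. Let $\Delta(\mu,\nu)=\sup_H|\mu(H)-\nu(H)|$, the supremum being over halfspaces. The VC and bounded differences inequalities [BLM13] give
$$\mathbb P\big(\Delta(X,\mathcal D)>C\sqrt{d/n}+s\big)\le e^{-2ns^2},\qquad \mathbb E\,\Delta(X,\mathcal D)^2\le Cd/n.\tag{1}$$
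We write $|K|$ for volume. For convex bodies with the origin in their interior, $\|\cdot\|_K$ is the gauge, and $K\approx_\delta K'$ means $e^{-\delta}K\subseteq K'\subseteq e^\delta K$. The first lemma is a multiplicative form of an estimate in [Bru19].

**Lemma 7.** *There are constants $c,\Lambda>0$ with the following property. Let $\mathcal D$ be admissible with $B(z,\rho/2)\subseteq F(\mathcal D)$. Suppose either that $\Delta(\mu,\mathcal D)\le c$, or that $\mu$ is admissible with $B(z,\rho/2)\subseteq F(\mu)$. Then*
$$F(\mu)-z\ \approx_{\Lambda\Delta(\mu,\mathcal D)}\ F(\mathcal D)-z.$$

*Proof.* If $\Delta<Lr$, the density bound gives $|Q_\mu-Q_{\mathcal D}|\le\Delta/L$. Since $Q_{\mathcal D}(\theta)-\langle z,\theta\rangle\ge\rho/2$, the claim follows for $\Delta\le c$. In the remaining case, both translated bodies lie between $B(0,\rho/2)$ and $B(0,2R)$. ∎

**Lemma 8.** *If $K\approx_\delta K'$ and both lie in a ball of constant radius about $0$, then*
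$$\mathrm{TV}(U_K,U_{K'})\le d\delta,\qquad W_2(U_K,U_{K'})\le Cd\delta,\qquad |S(K)-S(K')|\le C\sqrt d\,\delta .$$

*Proof.* The set $K\cap K'$ contains $e^{-\delta}K$ and $e^{-\delta}K'$, which gives the first bound. The third follows from $|h_K(G)-h_{K'}(G)|\le C\delta|G|$ and $\mathbb E|G||\langle G,\theta\rangle|\le\sqrt d$.

For the second we may assume $d\delta\le1$. The map $x\mapsto x\|x\|_{K'}/\|x\|_K$ moves points of $K'$ by $O(\delta)$. In polar coordinates, it sends $U_{K'}$ to $fU_K$ with $e^{-2d\delta}\le f\le e^{2d\delta}$. By [Pey18, Theorem 1],
$$W_2(U_K,fU_K)\le2\sup\Big\{\int g\,(f-1)\,dU_K:\int|\nabla g|^2dU_K\le1\Big\}.$$
The Poincaré inequality for convex bodies [PW60] bounds the variance of every such $g$ by $\operatorname{diam}(K)^2$. By Cauchy–Schwarz, the right side is $O(d\delta)$. ∎

Together with (1), these lemmas show that $S(F(X))$ and $\operatorname{cen}(F(X))$ achieve the upper bounds in Theorem 4.

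## 4. A Meta Construction for Lower Bounds

Let $d\ge5$, $k=\lfloor(d-1)/2\rfloor$ and $m=d-1-k$. Write points as $(t,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^k$. For small $\gamma>0$ and $\beta\in[0,1/2]$, define the *pencil*
$$P_{\gamma,\beta}=\{(t,y):-1+\gamma\beta\le t\le1,\ \ |y|\le1-\gamma\max(\beta,t)\}.$$
It is a cylinder for $t\le\beta$ and tapers for $t\ge\beta$. Increasing $\beta$ thins the cylinder and leaves the rest of the taper in place, which shifts mass to the right.

**Definition 9.** Given $\gamma\le\sigma\le1$, a law $\pi$ on $\mathbb R^k$ has *imbalance $\beta$ with slack $\sigma$* if
$$\pi\{\langle v,\cdot\rangle\ge0\}\ge\tfrac12-\beta\ \text{ for all }v,\qquad 
\pi\{\langle v,\cdot\rangle\ge-\gamma^2\}\le\tfrac12-\beta+\sigma\ \text{ for some unit }v.$$

Up to the slack, $\frac12-\beta$ is the Tukey depth of the origin.

**Theorem 10.** *There are constants $b,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, and let $\pi$ have imbalance $\beta$ with slack $\sigma$. There is a law $\mathcal D_\pi$, admissible with parameters depending only on $q$, such that*
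$$F(\mathcal D_\pi)\approx_{C\gamma\sigma}P_{\gamma,\beta}\times M$$
*for a convex body $M\approx_{C\gamma}B(0,1)$ in $\mathbb R^k$. A sample of $\mathcal D_\pi$ is obtained from one sample of*
$$\nu_\pi=(1-b\gamma)N(0,I_k)+b\gamma\,\pi$$
*by an explicit randomized map that does not depend on $\pi$.*

## 5. Applications

We first read $\beta$ off the first coordinates of the two centers. Write $G=(G_t,G_y,G_z)$.

**Lemma 11.** *Let $F=F(\mathcal D_\pi)$. If $d\gamma\le1$, then*
$$\operatorname{cen}(F)_1=m\gamma\,\frac{3\beta-\beta^3-2}{12}+O(\gamma+d\gamma\sigma+d^2\gamma^2).$$
*If $\sqrt d\,\gamma\le1$, then $\kappa:=\mathbb P(0<G_t<\gamma|G_y|)=\Theta(\sqrt d\,\gamma)$ and*
$$S(F)_1=\gamma\beta/2-(1-\beta)\kappa+O(\sqrt d\,\gamma\sigma).$$

*Proof.* By Lemma 8 we may replace $F$ by $P_{\gamma,\beta}\times M$. On $[-1+\gamma\beta,1]$, the coordinate $t$ of a uniform point then has density proportional to
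$$(1-\gamma\max(\beta,t))^m=1-m\gamma\max(\beta,t)+O(d^2\gamma^2).$$
The first formula follows from $\int_{-1}^1t\max(\beta,t)\,dt=\frac13-\frac\beta2+\frac{\beta^3}6$.

By Gaussian integration by parts, $S(K)$ is the expected maximizer of $\langle G,\cdot\rangle$ over $K$. Here the maximizer has $t=-1+\gamma\beta$ if $G_t<0$, has $t=\beta$ if $0<G_t<\gamma|G_y|$, and has $t=1$ otherwise. ∎

**Hiding the imbalance.**

**Lemma 12.** *For every even $j\ge2$ there is $\beta_j>0$, independent of $k$ and $\gamma$, and there are laws $\pi_v$, $v\in\mathbb S^{k-1}$, of imbalance $\beta_j$ with slack $\gamma$, such that for uniform $v$ and $n\le k/(8b^2\gamma^2)$,*
$$\mathrm{TV}\big(\mathbb E_v\,\nu_{\pi_v}^{\otimes n},\,N(0,I_k)^{\otimes n}\big)\le C_jk^{(2-j)/4}.$$

*Proof.* Let $g\sim N(0,1)$. The function $\mathbf 1_{g>0}$ is not almost everywhere a polynomial. By linear independence, there is therefore a function $\phi:\mathbb R\to[-1,1]$ with $\mathbb E\phi(g)g^i=0$ for $0\le i<j$ and $\mathbb E\phi(g)\mathbf 1_{g>0}<0$.

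Give $\pi_v$ the density $1+\phi(\langle v,\cdot\rangle)$ relative to $N(0,I_k)$. The mass $\pi_v\{\langle v',\cdot\rangle\ge0\}$ is a continuous function of $\chi=\langle v,v'\rangle\in[-1,1]$ that depends only on $\phi$. Its minimum is $\frac12-\beta_j$ for some $\beta_j>0$. Moving the threshold to $-\gamma^2$ adds mass at most $\gamma^2$, so the slack is as claimed.

The Hermite expansion of $\phi$ starts at degree $j$ or later, so $|\mathbb E\phi(\langle v,G\rangle)\phi(\langle v',G\rangle)|\le\chi^j$. With $v,v'$ independent, the chi-squared divergence between the two laws is at most
$$\mathbb E(1+b^2\gamma^2\chi^j)^n-1\le\frac k8\,\mathbb E\,\chi^je^{k\chi^2/8}\le\frac{k^{1-j/2}}8\,\mathbb E\,g^je^{g^2/8}.$$
Here we used $e^x-1\le xe^x$, and that the even moments of $\sqrt k\chi$ are at most those of $g$. Taking a square root bounds the total variation. ∎

**Proof of the non-private lower bounds in Theorems 3 and 4.** Fix an even $j\ge4A+6$. The law $N(0,I_k)$ has imbalance $0$ with slack $\gamma$. We call the corresponding $\mathcal D_\pi$ the null, and the laws $\mathcal D_{\pi_v}$ the alternatives. Suppose that $n\le k/(8b^2\gamma^2)$. By Lemma 12 and data processing, a null sample and a sample from a random alternative are within $Cd^{-A-1}\le\alpha$ in total variation.

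Take $\gamma=C'\alpha/d$, with $C'$ large. For $d_0$ large and $\alpha_0$ small, Lemma 11 shows that $\operatorname{cen}(F)_1$ is larger under every alternative than under the null, by more than $12\alpha$. No estimator can be $\alpha$-accurate with probability $0.9$ in both cases.

Now consider a sampler with error $\alpha$ in total variation or in $W_1\le W_2$. Clip the first coordinate of its output to $[-2,2]$. The expectation of the result is within $4\alpha$ of $\operatorname{cen}(F)_1$. It also changes by at most $4\alpha$ between the null and the random alternative, a contradiction. Both tasks therefore need $n>k/(8b^2\gamma^2)=\Omega(d^3/\alpha^2)$.

For the Steiner point, the same argument with $\gamma=C'\alpha/\sqrt d$ gives $\Omega(d^2/\alpha^2)$. ∎

**Proof of Theorem 5.** We use [FGRW12, Theorem 1.1], in the gap form proved there. For every fixed $\sigma>0$, given examples $(x_i,\ell_i)\in\{0,1\}^{k-1}\times\{\pm1\}$, it is NP-hard to distinguish two cases:

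- some conjunction of literals labels at least a $1-\sigma$ fraction correctly;
- no halfspace labels more than a $\frac12+\sigma$ fraction correctly.

Let $\pi$ be uniform on the vectors $\ell_i(x_i,1)$, and let $d=2k+1$. Take $\gamma=\sigma/\sqrt d$ for the Steiner point, and $\gamma=\sigma/d$ for the other tasks.

A conjunction is a homogeneous halfspace in $(x,1)$ with margin at least $1/(2k)>\gamma^2$. So in the first case $\pi$ has imbalance $\frac12$ with slack $\sigma$. In the second it has imbalance $\sigma$ with slack $\sigma$, with one of $\pm e_k$ as the unit vector in Definition 9.

For small $\sigma$ and large $d$, Lemma 11 places the relevant coordinate in one of two known intervals, a constant distance apart. An estimator distinguishes them, as do constantly many runs of a sampler. Finally, the mixture defining $\mathcal D_\pi$ in Section 6 can be simulated in polynomial time, to polynomially many bits and with negligible error. ∎

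## 6. Proof of Main Result: Theorem 10

### 6.1. Proof Sketch

The floating body is cut out by halfspaces of mass at most $p$. Three *switches* add mass to a halfspace for each block $t,y,z$ in which its normal is not tiny. Only normals essentially in one block remain relevant, so the body is a product.

A *lever* places a sample from $\nu_\pi$ very far out in the $z$ block. Tilting a normal slightly in the best $z$ direction then saves mass of order $\gamma\beta$ without triggering the $z$ switch. The same tilt works for every normal in the $y$ block. A counterweight removes the saving for normals that lean toward positive $t$, and these normals form the taper.

### 6.2. The Mixture

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $a\approx0.168$ by $30\bar\Phi(a)=13$, and put
$$\psi(s)=30\bar\Phi(a/s),\qquad b=\psi'(1)/2,\qquad T=\gamma^{-2}.$$
The function $\psi$ is smooth with positive derivative, and $\psi(1)=13$, $\psi(1/2)>10$, $\psi(1/12)<1$.

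Let $w=\min(2p,1-2p)/40$, and let $Z\sim\nu_\pi$ be independent of $G$. Let $Y$ be the following mixture.

| Role | Vector | Weight |
|---|---|---|
| bulk | $G/a$ | $30w$ |
| $t$ switch | $e_1/\gamma$ and $-Te_1$ | $5w$ each |
| $y$ and $z$ switches | $(0,T^2G_y,0)$ and $(0,0,T^2G_z)$ | $10w$ each |
| lever | $-T^3e_1+TG+(0,0,T^8Z)$ | $2w$ |
| counterweight | $T^3e_1+TG$ | $w$ |
| padding | $TG$ | $2p-38w$ |
| padding | $0$ | $1-2p-25w$ |

Call $\xi=(\tau,\eta,\zeta)$ *light* if $\mathbb P(\langle\xi,Y\rangle>1)\le p$. For $|\xi|\ge1/2$, summing over the table gives
$$\frac{\mathbb P(\langle\xi,Y\rangle>1)-p}{w}=\psi(|\xi|)+\operatorname{sw}(\xi)+\operatorname{lev}(\xi)-19+O(\gamma^2),\tag{2}$$
where
$$\operatorname{sw}(\xi)=5\cdot\mathbf 1\{\tau\notin[-1/T,\gamma]\}+10\bar\Phi\Big(\frac1{T^2|\eta|}\Big)+10\bar\Phi\Big(\frac1{T^2|\zeta|}\Big),$$
$$\operatorname{lev}(\xi)=\Phi(u)+2\,\mathbb E\,\Phi(V-u),\qquad u=\frac{T^2\tau}{|\xi|},\qquad V=\frac{T^7\langle\zeta,Z\rangle}{|\xi|}.$$

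Since $\mathbb P(V\ge0)\ge\frac12-b\gamma\beta$, we always have
$$\operatorname{lev}(\xi)\ge\Phi(u)+(1-2b\gamma\beta)\Phi(-u)=1-2b\gamma\beta\,\Phi(-u).\tag{3}$$
We also have
$$\operatorname{lev}(\xi)=\Phi(u)+1+O(\gamma)\qquad\text{if }|\zeta|\ge\tfrac14\text{ and }|\xi|\le2.\tag{4}$$
Indeed, replacing $Z$ by a standard Gaussian costs $O(\gamma)$. Then $V$ is a centered Gaussian of standard deviation at least $T^7/8$, while $|u|\le T^2$.

### 6.3. The Light Vectors

Call $\tau$ *large* if $\tau\notin[-1/T,\gamma]$. Call $\eta$ or $\zeta$ large if its norm exceeds $1/T$. Each large block contributes at least $5-O(\gamma^2)$ to $\operatorname{sw}$.

Let $\xi$ be light with $|\xi|\ge1/2$. At least one block is large. If two were, (2) and (3) would give $\psi(|\xi|)\le8+O(\gamma)$, which is impossible. So *exactly one block is large*, and
$$\psi(|\xi|)\le14-\operatorname{lev}(\xi)+O(\gamma^2).\tag{5}$$
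By (3) and $\psi'(1)=2b$, this gives $|\xi|\le1+\gamma\beta\Phi(-u)+O(\gamma^2)$. In particular $|\xi|\le2$, so $\tau>1/T$ implies $u\ge T/2$. Hence
$$|\xi|\le1+\gamma\beta+O(\gamma^2)\ \text{ always},\qquad |\xi|\le1+O(\gamma^2)\ \text{ if }\tau>1/T.\tag{6}$$

For a unit $\theta$ and $s>0$, the vector $\theta/s$ is light exactly when $s\ge Q_Y(\theta)$. Thus $Q_Y\ge1/2$, and
$$F(Y)=\{x:\langle\xi,x\rangle\le1\text{ for all light }\xi\}.$$
If $|\xi|=1/12$, the table bounds $\mathbb P(\langle\xi,Y\rangle>1)$ by $w(\psi(1/12)+15+3)+p-19w<p$. Thus $Q_Y\le12$.

Define
$$M=\{z:\langle\zeta,z\rangle\le1\text{ for all light }(\tau,\eta,\zeta)\text{ with }|\tau|,|\eta|\le1/T\}.$$
By (2) and (4), the vector $(-1/T,0,\zeta)$ is light whenever $|\zeta|=1-C\gamma$. Together with (6), this shows $M\approx_{O(\gamma)}B(0,1)$. Put $K=P_{\gamma,\beta}\times M$, so that $K\subseteq B(0,2)$.

### 6.4. The Two Inclusions

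**The body contains almost all of $K$.** Let $x=(t,y,z)\in K$ and let $\xi$ be light. We claim that $\langle\xi,x\rangle\le1+O(\gamma^2)$. This is clear if $|\xi|<1/2$. Otherwise we distinguish cases by the large block.

- *$\tau$ is large.* Then $\langle\xi,x\rangle=\tau t+O(\gamma^2)$. Apply (6), using $t\le1$ if $\tau>0$, and $-t\le1-\gamma\beta$ if $\tau<0$.
- *$\eta$ is large.* If $|\tau|\le1/T$, apply (6) with $|y|\le1-\gamma\beta$. If $1/T<\tau\le\gamma$, then (6) gives $\langle\xi,x\rangle\le\gamma t_++|y|+O(\gamma^2)\le1+O(\gamma^2)$.
- *$\zeta$ is large.* If $|\tau|\le1/T$, use the definition of $M$. If $1/T<\tau\le\gamma$, then (4) gives $\operatorname{lev}(\xi)=2+O(\gamma)$, so (5) gives $|\xi|\le1-c$. Hence $\langle\xi,x\rangle\le1-c+O(\gamma)$.

**The body is almost contained in $K$.** Let $v$ be the unit vector from Definition 9. Put $s_0=1-C_1\gamma\sigma$ and $s_1=s_0+\gamma\beta$. We claim that for every unit $\omega\in\mathbb R^m$, the vectors
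$$(s_0,0,0),\quad(\gamma,s_0\omega,0),\quad(-s_1,0,T^{-3}v),\quad(-1/T,s_1\omega,T^{-3}v)$$
are light. Each has $\operatorname{sw}\le5+O(\gamma^2)$.

The first two have norm $s_0+O(\gamma^2)$, with $V=0$ and $u\ge T/2$. So $\operatorname{lev}=1+O(\gamma^2)$ for them.

The last two have norm $s_1+O(\gamma^2)$ and $u\le-T/2$. Whenever $\langle v,Z\rangle<-1/T$, they also have $V-u\le(-T^3+2T^2)/|\xi|\le-T$. So for them
$$\operatorname{lev}\le2\,\mathbb P(\langle v,Z\rangle\ge-\gamma^2)+O(\gamma^2)\le1-2b\gamma\beta+O(\gamma\sigma).$$

Expand $\psi$ at $1$, taking $\gamma_0\le C_1^{-2}$. In all four cases the right side of (2) is at most $-2bC_1\gamma\sigma+O(\gamma\sigma)$, with an implied constant independent of $C_1$. This is negative for $C_1$ large, which proves the claim.

Now let $(t,y,z)\in F(Y)\subseteq B(0,12)$. The four vectors show that, up to errors $O(\gamma\sigma)$,
$$t\le1,\qquad |y|+\gamma t\le1,\qquad -t\le1-\gamma\beta,\qquad |y|\le1-\gamma\beta.$$
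These are the inequalities that define the pencil. The definition of $M$ gives $z\in(1+24/T)M$. We conclude that $F(Y)\approx_{C\gamma\sigma}K$.

### 6.5. Putting it Together

Let $\mathcal D_\pi$ be the law of $Y$ plus an independent uniform point of $B(0,\gamma^2)$. Every quantile moves by at most $\gamma^2$, so $F(\mathcal D_\pi)\approx_{C\gamma^2}F(Y)$. All marginals now have densities, and the bulk component bounds them below by $30wa\,\Phi'(15a)$ on $[-14,14]$. So $\mathcal D_\pi$ is admissible with this value of $L$ and with $R=13$, $\rho=1/3$, $r=1$. ∎

In Section 5 we always had $\gamma\ge d^{-O(1)}$, so the samples there are polynomially bounded with high probability.

## 7. Private Sampling

### 7.1. The Sampler

The upper bounds in Theorem 3 follow from the next statement.

**Proposition 13.** *For $n\ge Cd/\varepsilon$ there is an $\varepsilon$-DP algorithm whose output law $\mu$ satisfies, for every admissible $\mathcal D$,*
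$$\mathrm{TV}(\mu,U_{F(\mathcal D)})\le C\Big(\sqrt{\frac{d^3}n}+\frac d{\varepsilon n}\Big),\qquad W_2^2(\mu,U_{F(\mathcal D)})\le C\Big(\frac{d^3}n+\frac d{(\varepsilon n)^3}\Big).$$

*Proof.* **Step 1: a center.** Take a $(\rho/4)$-net of $B(0,R)$ of size $e^{O(d)}$. Score a net point $z$ by the least empirical mass of an open halfspace meeting $B(z,\rho/2)$. Select $z$ with probability proportional to $\exp(\varepsilon n\cdot\text{score}/4)$. The score has sensitivity $1/n$, so this step is $(\varepsilon/2)$-DP.

Call $z$ *good* if $B(z,\rho/2)\subseteq F(\mathcal D)$. A point that is not good has population score at most $p$. A net point within $\rho/4$ of $o$ has population score at least $p+L\min(r,\rho/4)$. By (1) and a union bound over the net, $z$ is good except with probability $2e^{-c\varepsilon n}$.

**Step 2: a stable body.** Let $\mathcal C_z$ be the class of admissible laws for which $z$ is good. Set
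$$\hat K=B(0,2R)\cap\bigcap_{\mathcal D'\in\mathcal C_z}e^{\Lambda\Delta(X,\mathcal D')}\big(F(\mathcal D')-z\big).$$
(Laws with continuous marginals are separable under $\Delta$, so a countable intersection suffices and $\hat K$ is measurable in $X$.) For every input, $\hat K$ is a convex body containing $B(0,\rho/2)$. Replacing one input point changes each $\Delta(X,\mathcal D')$ by at most $1/n$, so it produces a body $\hat K'\approx_{\Lambda/n}\hat K$.

If $z$ is good, then
$$\hat K\approx_{\Lambda\Delta(X,\mathcal D)}F(\mathcal D)-z.\tag{7}$$
For one inclusion take $\mathcal D'=\mathcal D$. For the other, apply Lemma 7 with $\Delta(\mathcal D,\mathcal D')\le\Delta(X,\mathcal D)+\Delta(X,\mathcal D')$.

**Step 3: a soft boundary.** Put $\lambda=\varepsilon n/(4\Lambda)\ge8d$ and $s=(1-d/\lambda)^{1/d}$. Output $z+x$, where $x$ has density
$$|\hat K|^{-1}\min\big\{1,\,(s/\|x\|_{\hat K})^\lambda\big\}.$$
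This integrates to $s^d\lambda/(\lambda-d)=1$. Replacing one input point changes each of its two factors by a factor of at most $e^{\varepsilon/4}$. By composition, the algorithm is $\varepsilon$-DP.

The density agrees with that of $U_{\hat K}$ on $s\hat K$, which has mass $1-d/\lambda$. So the two laws are within $d/\lambda$ in total variation. Under both, the direction $x/\|x\|_{\hat K}$ has the same law and is independent of the gauge. We can therefore couple the remaining mass along rays.

Outside $s\hat K$, the gauge of the uniform point exceeds $s$ by at most $1-s\le2/\lambda$. The gauge of $x$ is $s$ times a Pareto variable of index $\lambda-d$, so its excess has second moment $O(\lambda^{-2})$. The squared $W_2$ distance is thus $O(d/\lambda^3)$.

Combine this with (7) and Lemma 8. Then average over $X$ and $z$, using (1) and the convexity of $\mathrm{TV}$ and $W_2^2$ under mixtures. The output always has bounded second moment, so centers that are not good contribute only $O(e^{-c\varepsilon n})$. ∎

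### 7.2. The Privacy Terms Are Necessary

For $s\in[0,1]$ let $\mathcal D_s=(1-s)N(0,I)+sN(0,4I)$. Its floating body is a centered ball of radius $a_s$, where $a_0=\Phi^{-1}(q)$ and $a_s-a_0=\Theta(s)$. For $s\le1/d$, the uniform law on this ball gives mass at least $cds$ to $\{|x|>(a_0+a_s)/2\}$.

Let $\mu_s$ be the output law of an $\varepsilon$-DP sampler under $\mathcal D_s$. A sample from $\mathcal D_s$ arises from a sample from $\mathcal D_0$ by replacing each point independently with probability $s$. Hence
$$\mu_s\le(1+s(e^\varepsilon-1))^n\mu_0\le e^{2\varepsilon ns}\mu_0.\tag{8}$$

*Total variation.* Take $s=C\alpha/d$. The set $\{|x|>a_0\}$ has $\mu_0$-mass at most $\alpha$ and $\mu_s$-mass at least $2\alpha$. By (8), $n=\Omega(d/(\varepsilon\alpha))$.

*Wasserstein distance.* Choose $2^d$ points $x_i\in B(0,8a_0)$ at mutual distance at least $4a_0$. Under $N(x_i,I)$, the sampler puts mass at least $1/2$ on the open ball of radius $2a_0$ about $x_i$. By privacy it puts mass at least $e^{-\varepsilon n}/2$ there on every input. These balls are disjoint, so $n=\Omega(d/\varepsilon)$.

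Finally take $s=C(\alpha^2/d)^{1/3}$. It remains to show $n=\Omega(1/(\varepsilon s))$, which follows from the previous bound if $s>1/d$. Otherwise consider the $1$-Lipschitz function $f(x)=(|x|-a_0)_+$. Accuracy gives
$$\|f\|_{L^2(\mu_0)}\le\alpha,\qquad\|f\|_{L^2(\mu_s)}\ge c\sqrt{ds^3}-\alpha\ge2\alpha,$$
and (8) gives the claim. This completes the proof of Theorem 3. ∎

## Appendix A. Log-Concave Distributions

Let $\mathcal D$ be as in Theorem 6 and let $K=F(\mathcal D)$. Assume $n\ge C(d^2+d/\varepsilon)$. For $|x|\le R$, put $H_{\theta,x}=\{y:\langle\theta,y-x\rangle\ge0\}$.

Two-dimensional marginals of $\mathcal D$ are isotropic and log-concave, so their densities are at most $Ce^{-c|y|}$ [KS16]. Integrating over a double wedge gives
$$\mathcal D(H_{\theta,x}\,\triangle\,H_{\theta',x})\le C|\theta-\theta'|.\tag{9}$$
This rules out a lever, and it is our only use of log-concavity. Set $\delta=d^{1/4}\sqrt{\log n/n}$.

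**Lemma 14.** *Let $\mathcal T\subseteq\mathbb S^{d-1}$ satisfy $\mathbb E\sup_{\theta\in\mathcal T}\langle G,\theta\rangle\le\omega$, where $\omega\ge1/3$. Then*
$$\mathbb E\sup_{\theta\in\mathcal T}|X(H_{\theta,x})-\mathcal D(H_{\theta,x})|\le C\delta\sqrt\omega .$$

*Proof.* If $\omega\ge\sqrt d$, use (1). Otherwise chain through $t_i$-nets $N_i$ of $\mathcal T$, where $t_i=2^{1-i}$. Start from a single point at $i=0$, which contributes $O(n^{-1/2})$, and stop at the first $I$ with $t_I\le\omega/\sqrt d$.

By Sudakov's inequality we may take $\log(2|N_i|)\le C\omega^2/t_i^2$. By (9), a link from $N_i$ to $N_{i-1}$ is a difference of indicators with variance $O(t_i)$. Bernstein's maximal inequality bounds the total contribution of these links by
$$C\sum_{i\le I}\Big(\frac{\omega}{\sqrt{t_in}}+\frac{\omega^2}{t_i^2n}\Big)\le C\Big(\sqrt{\frac{\omega\sqrt d}n}+\frac dn\Big).$$

The last links, from $\mathcal T$ to $N_I$, involve sets $H\setminus H'$ of mass $O(t_I)$ from a class of VC dimension $O(d)$. The localized VC inequality [BLM13, Chapter 13] bounds their contribution by $C(\sqrt{t_Id\log n/n}+d\log n/n)$. Since $n\ge d^2$, every term is $O(\delta\sqrt\omega)$. ∎

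For $x$ in the interior of $K$, put
$$\ell(\theta)=h_K(\theta)-\langle x,\theta\rangle,\qquad\ell_0=\min_\theta\ell(\theta),\qquad J(x)=\mathbb E\|G\|_{K-x}=\mathbb E\sup_\theta\frac{\langle G,\theta\rangle}{\ell(\theta)}.$$
Taking the positive part at a minimizing $\theta$ shows that $\ell_0J(x)\ge1/\sqrt{2\pi}$. The next lemma rests on the average local conductance estimate of [KLS97].

**Lemma 15.** *If $U\sim U_K$, then $\mathbb P(J(U)\ge s)\le Cd/s$ for all $s>0$.*

*Proof.* With $\mathbf n$ the outer normal, we have $|K\setminus(K-y)|\le\int_{\partial K}\langle y,\mathbf n\rangle_+$. The surface area of $K$ is at most $d|K|/\rho$. Hence $\mathbb P(U+2G/s\notin K)\le Cd/s$.

The gauge $\|\cdot\|_{K-x}$ is $(1/\ell_0)$-Lipschitz, so its Gaussian variance is at most $2\pi J(x)^2$. By Paley–Zygmund, $J(x)\ge s$ implies $\mathbb P(x+2G/s\notin K)\ge c$. Comparing the two estimates proves the lemma. ∎

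**Proof of Theorem 6.** Let $D_X(x)=\min_\theta X(H_{\theta,x})$. Output a point of $B(0,R)$ with density proportional to
$$f_X(x)=\exp\big(-\tfrac{\varepsilon n}2(p-D_X(x))_+\big).$$
This is $\varepsilon$-DP, and its total variation error is at most $\mathbb E\|f_X-\mathbf 1_K\|_1/|K|$.

*Outside $K$.* Suppose $\|x-o\|_{K-o}=1+s$, where $0<s\le2R/\rho$. Some $\theta$ has $\langle x,\theta\rangle\ge Q_{\mathcal D}(\theta)+s\rho/2$, and so $\mathcal D(H_{\theta,x})\le p-cs$. Hoeffding's inequality for this one halfspace gives $\mathbb Ef_X(x)\le e^{-cns^2}+e^{-c\varepsilon ns}$. Integrating against $d(1+s)^{d-1}ds$ bounds this part of the error by $C(d/\sqrt n+d/(\varepsilon n))$.

*Inside $K$.* Here $1-f_X(x)\le\mathbf 1\{D_X(x)<p\}$, and admissibility gives $\mathcal D(H_{\theta,x})\ge p+c\,\ell(\theta)$. If $D_X(x)<p$, then for some $s=2^i\ell_0$ with $i\ge0$, the empirical error exceeds $cs/2$ somewhere on $\{\theta:\ell(\theta)\le s\}$. Lemma 14 applies to this set with $\omega=sJ(x)$. By Markov's inequality,
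$$\mathbb P(D_X(x)<p)\le C\delta\sum_{i\ge0}\sqrt{\frac{J(x)}{2^i\ell_0}}\le C\delta J(x).$$
By Lemma 15, this part of the error is at most
$$\mathbb E\min\{1,C\delta J(U)\}\le\int_0^1\min\{1,C'd\delta/s\}\,ds=O(d\delta\log n).$$

The total error is $O\big(d^{5/4}(\log n)^{3/2}/\sqrt n+d/(\varepsilon n)\big)$, which proves the theorem. ∎
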